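# The Exact Step-Size Range of the Broadcast Adaptive Subgradient Method With I.I.D. Signed Weights in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the broadcast adaptive subgradient method, agents alternate Polyak steps on time-varying convex functions with a random consensus step. The original analysis requires the consensus matrix to be nonexpansive in mean square, although consensus itself needs much less. We ask which matrices can actually be used when the functions have a common minimizer. We treat i.i.d. protocols with scalar weights of either sign, possibly with memory, that reach consensus in mean square and ignore no agent. Each such protocol has a critical step size, which is given by a semidefinite program and is the same in every dimension $M\ge2$. Below it, the agents reach consensus and, if the subgradients are bounded, minimize their functions asymptotically. Above it, the method diverges almost surely on consistent linear equations in two unknowns, chosen as a function of the past. For $M\ge 2$ and protocols without memory, the whole interval $(0,2)$ is valid for all deterministic sequences of functions if and only if the matrix is nonexpansive in mean square in one explicit weighted norm. For $M=1$ this condition is not necessary, and the same question is coNP-hard.**

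***Index Terms*—Adaptive projected subgradient method, circle criterion, converse theorems, gossip algorithms, signed consensus weights.**

## I. Introduction

Many distributed estimators are built from two modules. In the first, each agent moves toward the minimizers of a private convex function. In the second, a consensus protocol mixes the estimates. The modules are usually designed separately, and protocols tuned for fast agreement often use negative weights [6] or memory [7]. It is therefore useful to know which protocols can be combined with the local step.

Cavalcante, Rogers, Jennings, and Yamada [1] give a broad sufficient condition. Their local step is the adaptive version [3], [4] of Polyak's step [2], with a step size in $(0,2)$. Their random matrix $P$ may have negative entries, and its realizations may be expansive. Besides reducing disagreement, it must satisfy
$$\|E[P^TP]\|_2=1\tag{1}$$
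[1, Definition 5]. Condition (1) makes the squared distance to a solution a supermartingale. It is not needed for consensus, and it is not evident that an almost sure conclusion should require a condition on second moments.

The other results known to us are also sufficient conditions. Those for projections and paracontractions use nonnegative stochastic weights [8]–[10], as does the analysis of random exchanges in [11]. The successors of [1] for noisy channels [12], [13] let the consensus gain decrease to zero. This allows [13] to relax (1), for matrices with a nonnegative mean. Quadratic certificates from robust control [14]–[16] handle general linear dynamics, but the absence of a certificate does not normally imply divergence. The classical converses [17], [18] let the nonlinearity satisfy its sector bound only after summation over time. A Polyak step satisfies the bound at every instant and in every agent. Moreover, multipliers with one weight per agent can be arbitrarily conservative in the related problem of the structured singular value [19].

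We show that, for consensus protocols, one such certificate is exact once the unknown has two coordinates. We assume i.i.d. scalar weights that reach consensus in mean square and ignore no agent. Let $\pi$ be the normalized left eigenvector of $E[P]$ for the eigenvalue one, and let $\Pi=\operatorname{diag}(\pi)$.

- For $M\ge2$, a linear matrix inequality gives the exact boundary between convergent and divergent step sizes, when the functions may depend on the past (Theorem 1).
- For $M\ge2$ and no memory, the interval $(0,2)$ is valid for all deterministic problems if and only if $E[P^T\Pi P]\preceq\Pi$ (Theorem 2). In particular, (1) is necessary whenever $E[P]$ has unit column sums.
- For $M=1$, deciding the validity of $(0,2)$ is coNP-hard (Theorem 3).

Sufficiency follows from a standard dissipation argument, and the main contribution is necessity. Agents that agree on a point away from the solution can be displaced sideways by $\delta$ while approaching the solution by only $O(\delta^2)$. Mixing turns these displacements into a radial motion that is also of order $\delta^2$. The expected balance is exactly the quadratic form tested by the certificate. A spare dimension plays a similar role in low-rank semidefinite optimization [20].

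Section II states the problem, and Section III presents the criterion. Section IV evaluates it for two protocols. The longer proofs are in the appendices.

## II. Preliminaries

### A. Basic Properties of the Subgradient Step

We write $\mathbf1$ for the vector of ones, $\circ$ for the entrywise product, and $\mathrm j$ for the imaginary unit. Norms are Euclidean or Frobenius unless otherwise indicated.

Let $\Theta:\mathbb R^M\to[0,\infty)$ be convex with minimum value $\Theta^\star$, and let $g\in\partial\Theta(h)$. The step of size $\mu>0$ maps $h$ to $h-\phi$, where
$$\phi=\mu\,\frac{\Theta(h)-\Theta^\star}{\|g\|^2}\,g\qquad(\phi=0\text{ if }g=0).$$
For every minimizer $h^\star$, the subgradient inequality gives
$$\langle\phi,h-h^\star\rangle\ge\|\phi\|^2/\mu.\tag{2}$$

Our counterexamples use two families of functions on $\mathbb R^2=\mathbb C$. They extend to $M>2$ by ignoring the other coordinates.

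**Fact 1:**

1) For $h\in\mathbb C$ and $s\in\mathbb R$, there is a line through the origin whose distance function $\Theta$ gives the step
$$h\mapsto(1-w(s))h,\qquad w(s):=\frac{\mathrm js}{1+\mathrm js/\mu},$$
and satisfies $\Theta(h)=|w(s)||h|/\mu$. Moreover, $|w(s)|\le\min(|s|,\mu)$ and $w(s)-\mathrm js=s^2/(\mu+\mathrm js)$.

2) For $|a|=1$, the function $\Theta_a(h):=|h|-\operatorname{Re}(\bar ah)$ is convex, nonnegative, 2-Lipschitz, and zero at the origin. Its step is
$$h\mapsto(1-\mu/2)h+(\mu/2)|h|a.$$

*Proof:* Both claims are trivial for $h=0$. The unit normal $e^{\mathrm j\varphi}h/|h|$ gives $\phi=\mu\cos\varphi\,e^{\mathrm j\varphi}h$. This equals $w(s)h$ when $\cot\varphi=s/\mu$. For 2), the gradient $g=h/|h|-a$ satisfies $\Theta_a(h)=|h||g|^2/2$. ∎

### B. Problem Formulation

The network has $n$ nodes. Nodes $1,\dots,N$ are *agents*. The others, if any, are *registers*, which represent the memory of the protocol and have no cost function. At time $i$, node $k$ holds $h_k[i]\in\mathbb R^M$, and these vectors form the rows of $\psi[i]\in\mathbb R^{n\times M}$. From a deterministic $\psi[0]$, the method iterates
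$$\psi[i+1]=P[i]\big(\psi[i]-\Phi[i]\big).\tag{3}$$
For an agent $k$, row $k$ of $\Phi[i]$ is the step $\phi_k[i]$ for the function $\Theta_k[i]$ at $h_k[i]$, with size $\mu_k[i]$. The rows of the registers are zero. For $N=n$, this is the method of [1] with scalar weights.

The functions, subgradients, and step sizes at time $i$ may depend measurably on $\mathcal F_i:=\sigma(P[0],\dots,P[i-1])$. Such dependence already occurs in [1, Algorithm 2], where the functions are built from the current estimates. Let $\Upsilon$ be the set of points that minimize every $\Theta_k[i]$ in every outcome. The problem is *consistent* if $\Upsilon\ne\emptyset$. The functions are *asymptotically minimized* if $\Theta_k[i](h_k[i])-\Theta_k^\star[i]\to0$ for every agent.

**Assumption 1:** The matrices $P[i]$ are i.i.d. copies of a real matrix $P$ with $P\mathbf1=\mathbf1$ and $E\|P\|^2<\infty$. With $J:=\mathbf1\mathbf1^T/n$ and $R_i:=P[i-1]\cdots P[0]$, the sequence $E\|(I-J)R_i\|^2$ decays geometrically.

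This decay follows from property 1) of [1, Definition 5]. Since $R_{i+1}-R_i=(P[i]-I)(I-J)R_i$, the products converge almost surely and in $L^2$:
$$R_i\to\mathbf1\nu^T,\qquad\nu^T\mathbf1=1.$$
We call $\nu$ the *influence vector* and put $\pi:=E[\nu]$ and $\Pi:=\operatorname{diag}(\pi)$. Then $E[P]^i\to\mathbf1\pi^T$. Hence one is a simple eigenvalue of $E[P]$, with left eigenvector $\pi$.

**Assumption 2:** No agent is ignored, that is, $E[\nu_k^2]>0$ for $k\le N$.

This assumption only removes a trivial failure. Suppose that $\nu_k=0$ almost surely. Give agent $k$ the function $\|h\|$, give the others the zero function, and start all nodes at $x\neq0$. Entry $k$ of $\pi^TP[i-1]\cdots P[t]$ is a conditional expectation of a copy of $\nu_k$, so it vanishes. Thus $\pi^T\psi[i]=x^T$ for all $i$, and consensus and minimization cannot both hold.

Assumptions 1 and 2 are in force throughout.

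## III. Proposed Criterion

Let $\mathcal D:=\{d\in\mathbb R^n\mid d_k=0\text{ for }k>N\}$.

**Definition 1 (Critical step size):** For $\mu>0$, a *$\mu$-certificate* is a symmetric matrix $X$ with $X\mathbf1=\pi$ such that, for all $u\in\mathbb R^n$ and $d\in\mathcal D$,
$$(u-d)^TE[P^TXP](u-d)-u^TXu+2d^T\Pi(u-d/\mu)\le0.\tag{4}$$
The *critical step size* $\mu^\star$ is the supremum of the values $\mu$ that have a certificate. It is zero if there are none.

Condition (4) is a linear matrix inequality in $(X,1/\mu)$. Therefore $1/\mu^\star$ is the value of a semidefinite program whose data are the first two moments of $P$.

To interpret (4), let $Q:=I-\mathbf1\pi^T$, and write $u=m\mathbf1+e$ with $m=\pi^Tu$ and $e=Qu$. The condition $X\mathbf1=\pi$ says that $u^TXu=m^2+Y(e)$ for a quadratic form $Y$ on the range of $Q$. Since $E[\pi^TP(e-d)]=-\pi^Td$, the terms in $m$ cancel and (4) becomes
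$$E\,Y\big(QP(e-d)\big)-Y(e)+r_\mu(e,d)\le0,\tag{5}$$
where
$$r_\mu(e,d):=E\big[(\pi^TP(e-d))^2\big]+2d^T\Pi(e-d/\mu).$$

Let $\mathcal H$ be the Hilbert space of $\mathcal F_i$-adapted sequences $d[i]\in\mathcal D$ with $\|d\|_{\mathcal H}^2:=\sum_iE\|d[i]\|^2<\infty$. Consider the recursion $e[i+1]=QP[i](e[i]-d[i])$. We have $QPQ=QP$ and $Q=Q(I-J)$. Thus Assumption 1, independence, and Young's convolution inequality give
$$\sum_iE\|e[i]\|^2\le C\big(\|e[0]\|^2+\|d\|_{\mathcal H}^2\big)\tag{6}$$
for a constant $C$. Hence the *gain*
$$\Gamma_\mu(e[0],d):=\sum_iE\,r_\mu(e[i],d[i])$$
is a bounded quadratic form. The next lemma is an instance of the available-storage argument of [14], [15].

**Lemma 1:**

1) If $X$ is a $\mu$-certificate, then $\Gamma_\mu(0,\cdot)\le0$ on $\mathcal H$, $Y\ge0$, and $\pi_k>0$ for every agent.

2) If $\Gamma_\mu(0,\cdot)\le0$ on $\mathcal H$, then every $\mu'\in(0,\mu)$ has a certificate.

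3) The value $\mu^\star$ is finite. It is positive if and only if $\pi_k>0$ for every agent.

*Proof:* See Appendix I. ∎

**Theorem 1 (Exact step-size range):**

a) *(Convergence)* Let $M\ge1$, and let all step sizes lie in a fixed interval $[a,b]\subset(0,\mu^\star)$. For every consistent problem, $\psi[i]$ is bounded almost surely and in mean square, and
$$\sum_iE\big[\|\Phi[i]\|^2+\|(I-J)\psi[i]\|^2\big]<\infty.$$
If the subgradients used are almost surely bounded, the functions are asymptotically minimized almost surely. If $\Upsilon$ is not contained in a hyperplane of $\mathbb R^M$, all estimates converge almost surely to a common limit.

b) *(Divergence)* Let $M\ge2$, and let all step sizes equal some $\mu>\mu^\star$. There are a starting point and a consistent problem, in which each $\Theta_k[i]$ is the distance to an $\mathcal F_i$-measurable hyperplane through the origin, such that almost surely
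$$\limsup_{i\to\infty}\Theta_k[i](h_k[i])=\infty\quad\text{for every agent }k.\tag{7}$$

*Proof:* See Appendix II. ∎

The hyperplanes in b) react to past realizations of $P$. For the question of whether the whole interval $(0,2)$ is valid, this reaction is unnecessary.

**Theorem 2 (Necessity of mean-square nonexpansiveness):** Let $N=n$ and $M\ge2$. The following are equivalent.

1) $E[P^T\Pi P]\preceq\Pi$.

2) $\mu^\star=2$.

3) For every constant step size in $(0,2)$, every starting point, and every consistent deterministic sequence of functions with uniformly bounded subgradients, the functions are asymptotically minimized almost surely.

Suppose that 1) fails and that $\mu<2$ is sufficiently close to 2. Then, for every $\epsilon>0$, some problem as in 3) satisfies (7) with probability at least $1-\epsilon$. If in addition all $\pi_k$ are positive, there is a consistent *time-invariant* deterministic problem for which $E\|\psi[i]\|$ grows geometrically.

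*Proof:* See Appendix III. ∎

If $E[P]$ has unit column sums, then $\Pi=I/n$ and condition 1) is exactly (1). If $P$ is nonnegative, condition 1) follows from Jensen's inequality. The sufficient conditions for signed and for nonnegative weights are thus cases of one necessary condition.

The restriction $M\ge2$ cannot be dropped.

**Theorem 3 (Scalar problems):** Let $M=1$ and $N=n$. Consider rational deterministic matrices $P$ that satisfy Assumption 1 and have all $\pi_k>0$. Some of them satisfy statement 3) of Theorem 2 and violate statement 1). Deciding statement 3) for such matrices is coNP-hard.

*Proof:* See Appendix IV. ∎

For deterministic protocols, Theorem 1 says that the circle criterion with multiplier $\Pi$ is exact.

**Corollary 1:** If $P$ is deterministic and $\pi_k>0$ for every agent, then
$$\frac1{\mu^\star}=\sup_{|z|=1,\;z\ne1}\ \max_{d\ne0}\ \frac{-\operatorname{Re}\,d^H\Pi(zI-P)^{-1}Pd}{d^H\Pi d},\tag{8}$$
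where $d$ ranges over the complexification of $\mathcal D$.

*Proof:* Here $r_\mu(e,d)=(\pi^Td)^2+2d^T\Pi(e-d/\mu)$. For $e[0]=0$, the $z$-transforms satisfy $\hat e=-(zI-QP)^{-1}QP\hat d$. Moreover,
$$(zI-P)^{-1}P=\frac{\mathbf1\pi^T}{z-1}+(zI-QP)^{-1}QP,$$
and $\operatorname{Re}(z-1)^{-1}=-1/2$ on the unit circle. By Parseval's identity, $\Gamma_\mu(0,d)$ is the mean over the circle of
$$-2\operatorname{Re}\,\hat d^H\Pi(zI-P)^{-1}P\hat d-(2/\mu)\hat d^H\Pi\hat d.$$
The Hermitian symbol of this form extends continuously to $z=1$. The form is nonpositive on $\mathcal H$ exactly when the symbol is nonpositive everywhere. Now apply Lemma 1. ∎

## IV. Applications

### A. Broadcast Gossip

Fix a connected undirected graph with $N=n\ge2$ nodes and Laplacian $L$. In the protocol of [5] used in [1], a uniformly chosen agent $p$ broadcasts, and each neighbor $k$ replaces $h_k$ by $\gamma h_k+(1-\gamma)h_p$. Negative values of $\gamma$ correspond to over-relaxation.

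We have $E[P]=I-(1-\gamma)L/N$, so $\pi$ is uniform. Apply the identity
$$(\gamma x+(1-\gamma)y)^2=\gamma x^2+(1-\gamma)y^2-\gamma(1-\gamma)(x-y)^2$$
in both directions on every edge. This gives
$$E[P^TP]=I-\frac{2\gamma(1-\gamma)}NL.$$
By Theorem 2, every $\gamma<0$ that satisfies Assumption 1 loses part of the interval $(0,2)$ when $M\ge2$.

On the complete graph the loss can be computed. Here $QP=\gamma Q$, so Assumption 1 holds for $|\gamma|<1$. Put $v[i]=e[i]-Qd[i]$ and $v[-1]=0$, so that $e[i]=\gamma v[i-1]$. Substitution gives
$$N\Gamma_\mu(0,d)=\sum_iE\Big[-2\gamma(1-\gamma)\|v[i]\|^2-\Big(\frac2\mu-1\Big)\Big(\|v[i]-\gamma v[i-1]\|^2+N(\pi^Td[i])^2\Big)\Big].$$
For $\gamma<0$, the infimum of $\sum E\|v[i]-\gamma v[i-1]\|^2/\sum E\|v[i]\|^2$ is $(1+\gamma)^2$. It is approached by long alternating sequences. Hence
$$\mu^\star=\frac{2(1+\gamma)^2}{1+3\gamma^2},\qquad-1<\gamma\le0.$$
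For $-1<\gamma<2-\sqrt5\approx-0.236$, even plain projections ($\mu=1$) can diverge in the plane. Yet the protocol alone multiplies every disagreement by exactly $\gamma$ at each iteration.

### B. Consensus With Momentum

Let $W$ be symmetric with $W\mathbf1=\mathbf1$ and all other eigenvalues in $(-1,1)$. For $0\le\beta<1$, the second-order protocol [7] uses one register per agent:
$$P=\begin{bmatrix}(1+\beta)W&-\beta I\\ I&0\end{bmatrix}.$$
Assumption 1 holds, and every agent has $\pi_k=1/(N(1-\beta))$.

Let $\lambda$ be an eigenvalue of $W$, and let $z=c+\mathrm js$ with $|z|=1$. On the corresponding eigenvector, the agent block of $(zI-P)^{-1}P$ equals $z/(p+\mathrm jq)-1$, where $p=(1+\beta)(c-\lambda)$ and $q=(1-\beta)s$. Expansion shows that
$$2(cp+sq)+\frac{3\beta-1}{(1-\beta)^2}(p^2+q^2)=(1+\beta)\Big[1-\lambda^2+\frac{4\beta^2(c-\lambda)^2}{(1-\beta)^2}\Big]\ge0.$$
Thus $\operatorname{Re}\,z/(p+\mathrm jq)\ge(1-3\beta)/(2(1-\beta)^2)$. Equality is approached for $\lambda=1$ as $z\to1$. By (8),
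$$\mu^\star=\frac{2(1-\beta)^2}{1-\beta+2\beta^2}$$
for every such $W$. This expression is known as a sufficient bound for centralized inertial iterations [22], and its tightness there is examined with planar rotations in [23]. The computation shows that the network modes do not lower it.

## V. Conclusion

For i.i.d. scalar weights under Assumptions 1 and 2, and for $M\ge2$, one quadratic certificate determines the step-size range of the broadcast adaptive subgradient method. For protocols without memory, the mean-square condition of [1], weighted by $\pi$, is necessary and sufficient for the whole interval $(0,2)$. For $M=1$, no polynomial-time criterion exists unless P = NP.

We have not treated the endpoint $\mu=\mu^\star$, or the matrix-valued and non-i.i.d. weights that [1] also permits. When $P$ is random and $\mu^\star<2$, we do not claim that deterministic functions have the same threshold as functions that depend on the past.

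## Appendix I: Proof of Lemma 1

Let $d\in\mathcal H$ vanish from time $T$ on. Define $u[0]=0$ and $u[i+1]=P[i](u[i]-d[i])$. Then $m[i]=\pi^Tu[i]$ converges in $L^2$ to $U:=\nu'^Tu[T]$, where $\nu'$ is the influence vector of $P[T],P[T+1],\dots$. With $e[i]=Qu[i]$, the computation leading to (5) gives
$$E\,r_\mu(e[i],d[i])=E\,m[i+1]^2-E\,m[i]^2+2E\,d[i]^T\Pi(u[i]-d[i]/\mu).$$
Therefore
$$\Gamma_\mu(0,d)=E[U^2]+2\sum_{i<T}E\,d[i]^T\Pi(u[i]-d[i]/\mu).\tag{9}$$
A single unit impulse at agent $k$ has gain $E[\nu_k^2]-2\pi_k/\mu$. By Assumption 2,
$$\Gamma_\mu(0,\cdot)\le0\ \Longrightarrow\ \pi_k\ge\mu E[\nu_k^2]/2>0\quad(k\le N).\tag{10}$$

*Part 1).* Sum (5) along a trajectory. Since $E\,Y(e[i])\to0$ by (6), we get $\Gamma_\mu(e,d)\le Y(e)$. The choice $e=0$ gives the first claim, and (10) gives the third. The choice $d=0$ gives $Y(e)\ge\Gamma_\mu(e,0)\ge0$.

*Part 2).* By (10), $\Gamma_{\mu'}(0,d)\le-c\|d\|_{\mathcal H}^2$ for some $c>0$. Hence $\Gamma_{\mu'}(e,\cdot)$ has a unique maximizer $d^e\in\mathcal H$, which is linear in $e$. The maximum $Y(e)$ is a quadratic form.

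Apply any $d\in\mathcal D$ at time zero. Then continue with $d^{e[1]}$, evaluated on $P[1],P[2],\dots$. By linearity and independence, this input lies in $\mathcal H$ and has gain $r_{\mu'}(e,d)+E\,Y(QP(e-d))$. The gain is at most $Y(e)$, which is (5).

*Part 3).* Finiteness and the necessity of $\pi_k>0$ follow from 1) and (10). Conversely, suppose that $\pi_k>0$ for every agent. By (6), the term $-(2/\mu)\sum_i E\,d[i]^T\Pi d[i]$ dominates $\Gamma_\mu(0,d)$ for small $\mu$. Now apply 2). ∎

## Appendix II: Proof of Theorem 1

### Proof of Part a)

Translate a point of $\Upsilon$ to the origin. By (2), $\|\phi_k[i]\|\le b\|h_k[i]\|$, so every iterate is square integrable.

Choose $\mu>b$ with a certificate $X$, and put $S(\psi):=\operatorname{tr}(\psi^TX\psi)$. By Lemma 1, $S(\psi)\ge\|\pi^T\psi\|^2$. Apply (4) to each column and use (2):
$$E\big[S(\psi[i+1])\mid\mathcal F_i\big]\le S(\psi[i])-2\Big(\frac1b-\frac1\mu\Big)\sum_{k\le N}\pi_k\|\phi_k[i]\|^2.$$
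Thus $S(\psi[i])$ is a nonnegative supermartingale, and $\sum_iE\|\Phi[i]\|^2<\infty$. Applying (6) to each column gives $\sum_iE\|Q\psi[i]\|^2<\infty$. This proves the claims on boundedness and summability.

The gap $\Theta_k[i](h_k[i])-\Theta_k^\star[i]$ is at most $\|\phi_k[i]\|/a$ times the norm of the subgradient. It therefore tends to zero when the subgradients are bounded.

Finally, $S(\psi[i])$ converges and $Q\psi[i]\to0$ almost surely. Hence, for each $h^\star\in\Upsilon$, the distance from $\psi[i]^T\pi$ to $h^\star$ converges almost surely. If $\Upsilon$ contains $M+1$ affinely independent points, differences of the squared distances show that $\psi[i]^T\pi$ converges. ∎

### An Amplification Lemma

Let $M=2$, so that $\psi\in\mathbb C^n$. Let $G$ be either $\mathbb C\setminus\{0\}$ or $(0,\infty)$. A *cycle* with parameter $\delta>0$ is a rule for choosing the functions at all times, with the following properties.

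- Almost surely, the iterates from every $\psi$ converge to $F_\delta(\psi)\mathbf1$. The random function $F_\delta$ is continuous, and $F_\delta(c\psi)=cF_\delta(\psi)$ for $c\in G$. It is real if $G=(0,\infty)$.
- We have $F_\delta(\mathbf1)=1+\mathrm j\delta U+\delta^2V_\delta$, where $U$ is real and square integrable. The variable $V_\delta$ is continuous in $\delta$, satisfies $|V_\delta|\le K$ for an integrable $K$, and tends to a real $V$ as $\delta\to0$.

We concatenate truncated cycles as follows. Let $\omega_1,\omega_2,\dots$ be independent copies of the whole matrix sequence. Cycle $l$ has parameter $\delta_l$, starts at time $\tau_l$, and runs for a deterministic number $L_l$ of iterations, using the first $L_l$ matrices of $\omega_l$. The matrices seen by the network are i.i.d. with the correct law.

Start from $\psi[0]=\mathbf1$. Write $F^l$ for $F_{\delta_l}$ evaluated on $\omega_l$, and set
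$$c_l:=F^l(\psi[\tau_l]),\qquad A:=\{c_l\in G\text{ for all }l\}.$$
Thus $c_l$ is the value on which the network would agree if cycle $l$ were never interrupted.

**Lemma 2:** Suppose that $\kappa:=E[V+U^2/2]>0$. Let $\delta_l=s/\sqrt{l+l_0}$, where $s>0$, $s^2\kappa>2$, and $l_0\ge0$. Let $\epsilon>0$. The lengths $L_l$ can be chosen so that, almost surely on $A$,
$$|c_l|\ge l^2\quad\text{and}\quad\|\psi[\tau_{l+1}]/c_l-\mathbf1\|\le2^{-l}\quad\text{for all large }l.\tag{11}$$
If $l_0$ is large enough, then also $\Pr(A)\ge1-\epsilon$.

*Proof:* Put $Z_l:=F^l(\mathbf1)$, and let $U_l,K_l$ be the i.i.d. copies of $U,K$ belonging to $\omega_l$.

Fix $L_1,\dots,L_{l-1}$ and let $L_l\to\infty$. Almost surely on $\{c_l\in G\}$,
$$\psi[\tau_{l+1}]/c_l\to\mathbf1,\qquad c_{l+1}/c_l=F^{l+1}(\psi[\tau_{l+1}]/c_l)\to Z_{l+1}.$$
Choose $L_l$ so that both errors are at most $2^{-l-1}$ on $\{c_l\in G\}$, outside an exceptional event of probability at most $\epsilon2^{-l-1}$. Almost surely, only finitely many exceptional events occur. This gives the second claim in (11).

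Since $K_l/l\to0$ and $U_l^2/l\to0$ almost surely, we have $\delta_l^2K_l\to0$ and $Z_l\to1$. Hence, almost surely on $A$,
$$\log|c_{l+1}/c_l|=\log|Z_{l+1}|+O(2^{-l}).$$
For $\eta>0$, define
$$W^\eta:=\inf\{\delta^{-2}\log|F_\delta(\mathbf1)|\;:\;0<\delta\le\eta,\ \delta^2K\le1/2\}.$$
For these $\delta$ we have $\operatorname{Re}F_\delta(\mathbf1)\ge1-\delta^2K$, so $W^\eta\ge-2K$. As $\eta\downarrow0$, $W^\eta$ increases to $V+U^2/2$. By monotone convergence, we can fix $\eta$ with $s^2E[W^\eta]>2$.

Eventually $\log|Z_l|\ge\delta_l^2W_l^\eta$, where the $W_l^\eta$ are i.i.d. and integrable. The strong law and summation by parts give
$$\sum_{p\le l}\delta_p^2W_p^\eta\sim s^2E[W^\eta]\log l.$$
This proves the first claim in (11).

Finally, $\sum_l\Pr(\delta_l^2K_l>1/2)\le E(2s^2K-l_0)^+$, which is at most $\epsilon/2$ for large $l_0$. Outside these events and the exceptional events, $\operatorname{Re}Z_l\ge1/2$ for all $l$. Then $c_1=Z_1\in G$. Inductively, $\operatorname{Re}(c_{l+1}/c_l)\ge1/4$, and so $c_{l+1}\in G$. ∎

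### Proof of Part b)

Since $\mu>\mu^\star$, Lemma 1 provides $d\in\mathcal H$ with $\Gamma_\mu(0,d)>0$. By continuity, we may assume that $d$ vanishes from some time $T$ on, and that the deterministic vector $d[0]$ is nonzero at every agent.

Define a cycle by using Fact 1.1 with $s=\delta d_k[i]$. With $w_i:=w(\delta d[i])$ taken entrywise,
$$\psi[i+1]=P[i]\big((\mathbf1-w_i)\circ\psi[i]\big).$$
Thus $F_\delta(\psi[0])=\nu'^T\psi[T]$ is complex linear, and we take $G=\mathbb C\setminus\{0\}$.

For $\psi[0]=\mathbf1$, write $\psi[i]=\mathbf1+\mathrm j\delta u[i]+\delta^2v_\delta[i]$, with $u$ as in Appendix I. Then $v_\delta[0]=0$ and
$$v_\delta[i+1]=P[i]\Big((\mathbf1-w_i)\circ v_\delta[i]-\frac{\mathrm j}\delta w_i\circ u[i]-\frac{w_i-\mathrm j\delta d[i]}{\delta^2}\Big).$$
By Fact 1.1,
$$\|v_\delta[i+1]\|\le\|P[i]\|\Big((1+\mu)\|v_\delta[i]\|+\|d[i]\|\|u[i]\|+\|d[i]\|^2/\mu\Big).$$
By independence and induction, $\sup_\delta\|v_\delta[T]\|$ is integrable. As $\delta\to0$, $v_\delta$ tends to the real solution of
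$$v[i+1]=P[i]\big(v[i]+d[i]\circ(u[i]-d[i]/\mu)\big).$$
We therefore have a cycle with $U=\nu'^Tu[T]$ and $V=\nu'^Tv[T]$. The vector $\nu'$ is independent of $\mathcal F_T$ and has mean $\pi$. Since $\pi^TE[P]=\pi^T$,
$$E[V]=\sum_{i<T}E\,d[i]^T\Pi(u[i]-d[i]/\mu).$$
By (9), $\kappa=\Gamma_\mu(0,d)/2>0$.

Take $l_0=0$ in Lemma 2. We choose its scale $s$ so that $\Pr(A)=1$. Fix $l$, the lengths $L_1,\dots,L_{l-1}$, and an outcome. Then $c_l$ is a rational function of $s$ that equals one at $s=0$, so it has finitely many zeros. There are only countably many finite lists of lengths. By Fubini's theorem, for almost every $s$ we have $\Pr(c_l=0)=0$ for all these lists simultaneously. Choose such an $s$ with $s^2\kappa>2$.

Now (11) holds almost surely. At time $\tau_{l+1}$, the cost of agent $k$ is
$$|w(\delta_{l+1}d_k[0])|\,|h_k[\tau_{l+1}]|/\mu.$$
This is eventually at least a positive constant times $l^{3/2}$, which proves (7). ∎

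## Appendix III: Proof of Theorem 2

*1) implies 2).* For $X=\Pi$ and $\mu=2$, the left side of (4) is $(u-d)^T(E[P^T\Pi P]-\Pi)(u-d)$. Hence $\mu^\star\ge2$. On the other hand, give every agent the function $\|h\|$ and start from consensus. Then $\psi[i]=(1-\mu)^i\psi[0]$, so Theorem 1a) forces $\mu^\star\le2$.

*2) implies 3).* This is Theorem 1a).

*Failure of 1) implies failure of 3).* Choose $\theta\in\mathbb R^n$, with no zero entry, such that $\theta^TE[P^T\Pi P]\theta>\theta^T\Pi\theta$. Put $\alpha=\mu/2<1$, and consider the following deterministic cycle.

- At time 0, agent $k$ uses $\Theta_{a_k}$ from Fact 1.2, with $a_k=e^{\mathrm j\delta\theta_k}$.
- At time 1, every agent uses $\Theta_a$ with $a=1$.
- Afterward, every agent uses $|\operatorname{Im}h|$.

In the last phase, each local step preserves real parts and multiplies imaginary parts by $1-\mu$. Hence $F_\delta(\psi[0])=\nu'^T\operatorname{Re}\psi[2]$, where $\nu'$ is the influence vector of $P[2],P[3],\dots$. This function is real, continuous, and positively homogeneous. We take $G=(0,\infty)$.

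From $\psi[0]=\mathbf1$, Fact 1.2 gives, with entrywise operations,
$$\psi[1]=\mathbf1+\alpha P[0](e^{\mathrm j\delta\theta}-\mathbf1),$$
$$\operatorname{Re}\psi[2]=P[1]\big(\operatorname{Re}\psi[1]+\alpha(|\psi[1]|-\operatorname{Re}\psi[1])\big).$$
For all $z\in\mathbb C$ we have $0\le|z|-\operatorname{Re}z\le4|z-1|^2$. Also, $|z|-\operatorname{Re}z=(\operatorname{Im}z)^2(1/2+o(1))$ as $z\to1$. Therefore $U=0$, and $|V_\delta|$ is bounded by a constant times the integrable variable $\|\nu'\|\|P[1]\|(\|P[0]\|+\|P[0]\|^2)$. The limit is
$$V=\frac\alpha2\,\nu'^TP[1]\Big(\alpha^2(P[0]\theta)\circ(P[0]\theta)-P[0](\theta\circ\theta)\Big).$$
Consequently,
$$\kappa=\frac\alpha2\Big(\alpha^2\theta^TE[P^T\Pi P]\theta-\theta^T\Pi\theta\Big),$$
which is positive for $\mu$ close to 2.

Lemma 2 with large $l_0$ gives (11) with probability at least $1-\epsilon$. The lengths are deterministic, and so are the functions. By homogeneity and the Lipschitz bound, the cost of agent $k$ at time $\tau_{l+1}$ is eventually at least
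$$c_l\big(1-\cos(\delta_{l+1}\theta_k)-2^{1-l}\big).$$
This tends to infinity, because $c_l\ge l^2$ and $\delta_l^2$ has order $1/l$.

*Time-invariant functions.* Suppose also that all $\pi_k>0$. Let agent $k$ use $\Theta_{a_k}$ at all times, with $\delta$ fixed. Set $b=P\theta$ on $\{\|P\|\le B\}$ and $b=0$ elsewhere. Take $B$ so large that $E[b^T\Pi b]>\theta^T\Pi\theta$.

Write $\rho_k[i]=|h_k[i]|$. After its local step, agent $p$ is within $(2-\mu)\rho_p[i]$ of $\rho_p[i]a_p$. Bound $|h_k[i+1]|$ from below by its component along $e^{\mathrm j\delta b_k}$, with $b$ computed from $P[i]$. Taking expectations gives the entrywise inequality
$$E\rho[i+1]\ge\big(A_\delta-(2-\mu)E|P|\big)E\rho[i],\qquad[A_\delta]_{kp}:=E\big[P_{kp}\cos(\delta(\theta_p-b_k))\big].$$
Since $b$ is bounded, $A_\delta$ is an analytic perturbation of $E[P]$ in the variable $\delta^2$. The simple eigenvalue one moves to
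$$1-\frac{\delta^2}2\sum_{k,p}\pi_kE\big[P_{kp}(\theta_p-b_k)^2\big]+O(\delta^4)=1+\frac{\delta^2}2\big(E[b^T\Pi b]-\theta^T\Pi\theta\big)+O(\delta^4).$$
Here we used $P\mathbf1=\mathbf1$, $\pi^TE[P]=\pi^T$, and $b_k(P\theta)_k=b_k^2$.

Fix a small $\delta$. This eigenvalue $\lambda$ then exceeds one, and its left eigenvector $y$ is close to $\pi$ and hence positive. For a constant $C'$,
$$y^TE\rho[i+1]\ge\big(\lambda-C'(2-\mu)\big)\,y^TE\rho[i].$$
The factor exceeds one for $\mu$ close to 2, so any nonzero start gives geometric growth. ∎

## Appendix IV: Proof of Theorem 3

We reduce from the NP-complete clique problem [24]. The use of quadratic forms over sign vectors follows [21].

*Construction.* Given a graph on $m$ vertices and an integer $q\ge1$, define
$$f(x)=\Big(q-\frac12\Big)\sum_kx_k^2-\Big(\sum_kx_k\Big)^2+m^2\sum_{\{k,p\}\text{ a nonedge}}x_kx_p.$$
At the indicator of a vertex set, $f\le-1/2$ if the set is a clique of size at least $q$. Otherwise $f\ge0$.

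Let $\ell=m+1$, and define a symmetric matrix $\Lambda$ by $\xi^T\Lambda\xi=f(\xi_1-\xi_0,\dots,\xi_m-\xi_0)$. Then $\Lambda\mathbf1=0$. For a sign vector $\xi$, this form is four times the value of $f$ at the indicator of $\{k\mid\xi_k\ne\xi_0\}$.

Put $R=1+\sum|\Lambda_{kp}|$ and $C=I-\Lambda/R$. Then $C\mathbf1=\mathbf1$, $C\succeq0$, and the entries of $C$ have modulus at most 2. By the Cauchy–Schwarz inequality and convexity,
$$\max_{\|x\|_\infty\le1}\|Cx\|_1=\max_{\xi\in\{\pm1\}^\ell}\xi^TC\xi.\tag{12}$$
This value is $\ell$ if there is no $q$-clique, and at least $\ell+2/R$ otherwise.

Use $n=2\ell+1$ agents, with state $u=(s,x,y)\in\mathbb R\times\mathbb R^\ell\times\mathbb R^\ell$. Define
$$P_0u=(\mathbf1^Ty/\ell,\ s\mathbf1,\ Cx),\qquad\pi=\tfrac13(1,\ \mathbf1/\ell,\ \mathbf1/\ell),$$
$$P=(1-\eta)P_0+\eta\mathbf1\pi^T,\qquad\eta=(R\,\ell\,n\,n!\,3^n)^{-1}.$$
The matrix $P$ has polynomial bit length. We have $P_0\mathbf1=\mathbf1$ and $\pi^TP_0=\pi^T$. The nonzero eigenvalues of $P_0$ are the three cube roots of unity, each simple. Hence $P$ satisfies Assumption 1, and its influence vector is $\pi$.

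*No $q$-clique implies statement 3).* By (12), $P_0$ is nonexpansive in the norm
$$\|u\|_*=\max(|s|,\|x\|_\infty,\|y\|_1/\ell).$$
This norm is monotone in the moduli of the coordinates. It also satisfies $\|\mathbf1\|_*=1$ and $\sum\pi_k|u_k|\le\|u\|_*$.

Translate a common minimizer to zero. In dimension one, (2) gives $\phi_k=t_kh_k$ with $0\le t_k\le\mu$. Hence $|h_k-\phi_k|\le|h_k|-c|\phi_k|$, where $c=\min(1,2/\mu-1)>0$. Therefore
$$\|\psi[i+1]\|_*\le\|\psi[i]\|_*-\eta c\sum_k\pi_k|\phi_k[i]|.$$
The steps are summable, and asymptotic minimization follows from the bound on the subgradients.

*A $q$-clique implies failure of statement 3).* Choose a sign vector $\xi$ with $\xi^TC\xi\ge\ell+2/R$, and put $D=\operatorname{diag}(1,\xi,\xi)$. A Schur complement gives
$$\det(I-P_0D)=1-\xi^TC\xi/\ell\le-2/(R\ell).$$
For $\eta\in[0,1]$, the entries of $I-PD$ and their derivatives in $\eta$ are bounded by 3. By the Leibniz formula, replacing $P_0$ with $P$ changes the determinant by at most $\eta\,n\,n!\,3^n=1/(R\ell)$. Thus $\det(I-PD)<0$.

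Give the function $|h|$ to the agents with $D_{kk}=-1$, and the zero function to the others. The iteration matrix is $PD_\mu$, where $D_\mu$ has $1-\mu$ in place of each $-1$. For $\mu$ close to 2, $\det(I-PD_\mu)<0$, so $PD_\mu$ has a real eigenvalue greater than one.

Start from a corresponding eigenvector. It is nonzero at some agent with function $|h|$, because otherwise $P$ would have the same eigenvalue. The cost of that agent tends to infinity. This completes the reduction.

*Separation of statements 1) and 3).* Take two isolated vertices and $q=2$. There is no $q$-clique, so statement 3) holds. However, $f(1,-1)=-1$, so $C$ has an eigenvector $x\perp\mathbf1$ with eigenvalue $\lambda\ge1+1/(2R)$. For $u=(0,x,0)$ we obtain $Pu=(1-\eta)\lambda\,(0,0,x)$. Since $(1-\eta)\lambda>1$, statement 1) fails. ∎
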